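\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[top=27mm, bottom=27mm, left=22mm, right=22mm]{geometry}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\col}{col}
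\DeclareMathOperator{\Bin}{Bin}

\title{A Poisson law for pairwise uniform inner codes\\ in perfect hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For large $q$, the probabilistic lower bound $B_q$ on the rate of perfect $q$-hash codes has been improved by concatenation with pairwise uniform inner codes. We ask how many coordinates of such a code separate $q$ random codewords. Let $p_q=q!/q^q$ and fix $0\le a<1$. For every pairwise uniform code of length $\ell\le q^a/p_q$, we prove that this number has the binomial distribution $\Bin(\ell,p_q)$, up to an error $\exp(-(1-a)q+o(q))$ in total variation. We also prove that, for $4\le L\le1/p_q$, the largest increment over $B_q$ obtainable from a pairwise uniform inner code of length at most $L$ is $L\exp(-3q+o(q))$. Thus, in this class and range, the simplex inner codes of Li and Shi are optimal up to a subexponential factor. The same upper bound holds for arbitrary inner codes of length at most $e^{cq}$, where $c>0$ is an absolute constant. Finally, no $\F_q$-linear inner code, of any length, yields a rate bound above $(1+o(1))B_q\ln q$. The main tool is an entropy bound for intersections of separation events whose order grows almost linearly with $q$.
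\end{abstract}

\section{Introduction}

Let $q\ge3$ and $[q]=\{1,\ldots,q\}$. A coordinate \emph{separates} $q$ words over $[q]$ if their symbols in that coordinate are all different. A \emph{perfect $q$-hash code} is a code in which any $q$ distinct words are separated by some coordinate. We write $R_q$ for the largest asymptotic rate of such codes, in bits per coordinate. Put $p_q=q!/q^q$, so that $p_q\sim\sqrt{2\pi q}\,e^{-q}$. The classical bounds of Fredman and Koml\'os \cite{FK1984} are
\[ B_q:=-\frac{\log_2(1-p_q)}{q-1}\le R_q\le qp_q.\]

The lower bound can be raised by concatenation. Given an \emph{inner code} $C\subseteq[q]^\ell$, draw $q$ words from $C$ independently and uniformly, and let $Z(C)$ be the number of coordinates that separate them. Xing and Yuan \cite[Lemma 2.3]{XY2023} proved that $R_q\ge\Phi(C)$, where
\[ F(C)=\Prb\bigl(Z(C)=0\bigr)\quad\text{and}\quad\Phi(C)=-\frac{\log_2F(C)}{\ell(q-1)}.\]
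For $C=[q]^\ell$, the variable $Z(C)$ has the distribution $\Bin(\ell,p_q)$, and $\Phi(C)=B_q$. We call $\Phi(C)-B_q$ the \emph{increment} of $C$.

\subsection{Inner codes and the critical length}

The minimization of $F$ first arose in a multiaccess problem of Hajek \cite{Hajek1987}, whose conjecture that independent uniform coordinates are optimal was refuted by K\"orner and Marton \cite{KM1988b}. The same authors proved $R_3>B_3$ with an inner code of length four \cite{KM1988}. Their bound was recently improved by Yuan and Zhu \cite{YZ2026}, by Bhandari and Khetan \cite{BK2026}, and by Sun and Ge \cite{SG2026}. In the other direction, Girardi, Della Fiore, Lami and Dalai \cite{GDLD2026} proved that $R_3<\log_2(3/2)$.

We are concerned with large alphabets. Here the constructions in \cite{XY2023,LS2026} use \emph{pairwise uniform} codes, that is, codes in which any two coordinates of a random word are independent and uniform. Xing and Yuan \cite{XY2023} obtained increments of order $p_q^3$ from such codes of length three or four. Li and Shi \cite{LS2026} proved that $R_q>B_q$ for all $q\ge3$, and they showed that long inner codes do much better. For a prime-power divisor $s\ge3$ of $q$ and $d\ge2$, their \emph{simplex inner code} is pairwise uniform and has length $\ell=(s^d-1)/(s-1)$. By \cite[Theorem 1.3]{LS2026}, it satisfies
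\begin{equation}\label{eq:simplex}
\Phi(C)-B_q\ge\frac{\ell p_q^3}{10q}\qquad\text{if }\ell\le e^{(1-\varepsilon)q},
\end{equation}
for fixed $\varepsilon>0$ and large $q$. This gives $R_q-B_q\ge e^{-2q-o(q)}$. They also bounded the increment of any pairwise uniform code of length at most $e^{q-O(\sqrt q)}$ by $\ell^2p_q^3e^{O(\sqrt q)}$ \cite[Theorem 1.7]{LS2026}.

These two bounds differ by a factor of about $\ell$. The difference matters most at the \emph{critical length} $\ell=1/p_q$, where $\E Z(C)=1$. If the separation events could be made nearly disjoint there, then $F(C)$ would be close to zero and $\Phi(C)$ would be a large multiple of $B_q$. Pairwise independence of the events does not exclude this, since the variance of $Z(C)$ could come from rare large values. Moreover, as pointed out in \cite[Section 8]{LS2026}, passing the length $e^q$ requires estimates for intersections of unboundedly many events. We therefore ask for the whole distribution of $Z(C)$. \emph{How far from binomial can it be when $C$ is pairwise uniform?}

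\subsection{Main results}

Up to the critical length, and beyond it by almost a factor $q$, the answer is that the distribution hardly depends on the code. All asymptotic statements refer to $q\to\infty$ through all integers, unless $q$ is required to be a prime power, and are uniform over the codes and lengths in question.

\begin{theorem}\label{thm:poisson}
Fix $0\le a<1$. Let $C\subseteq[q]^\ell$ be pairwise uniform, and suppose that $\lambda=\ell p_q\le q^a$. Then
\[ d_{\mathrm{TV}}\bigl(Z(C),\Bin(\ell,p_q)\bigr)\le\min\{1,\lambda\}^2\exp\bigl(-(1-a)q+o(q)\bigr).\]
In particular, $Z(C)$ is asymptotically Poisson with mean $\lambda$, and $F(C)=(1+o(1))e^{-\lambda}$.
\end{theorem}

The formula for $F(C)$ can fail when $\lambda$ is about $2q$ (Remark~\ref{rem:range}), so its range cannot be extended to any $a>1$. For $a=0$, the error term matches the simplex construction and determines the best increment at each length.

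\begin{corollary}\label{cor:tradeoff}
Let $\Delta_q(L)$ be the largest increment of a pairwise uniform code of length at most $L$. Then
\[ \Delta_q(L)=Lp_q^3\,e^{o(q)}\qquad\text{for }4\le L\le1/p_q.\]
Moreover, $\Delta_q(q^a/p_q)\le\exp(-(2-a)q+o(q))$ for each fixed $0\le a<1$.
\end{corollary}

Thus, the exponent $-2$ of Li and Shi is the best that pairwise uniform codes can give up to the critical length. For $0<\eta<1$, the shortest such code with increment at least $e^{-(2+\eta)q}$ has length $e^{(1-\eta)q+o(q)}$. The previous lower bound on this length was $e^{(1-\eta)q/2-o(q)}$ \cite[Remark 6.1]{LS2026}. Theorem~\ref{thm:poisson} also applies to perfect hash codes themselves.

\begin{corollary}\label{cor:hash}
A pairwise uniform perfect $q$-hash code has length at least $q^{1-o(1)}/p_q$.
\end{corollary}

For comparison, the Fredman--Koml\'os lower bound on the length has order at most $\log|C|/(qp_q)$, which is $O(1/p_q)$ for codes of size $e^{O(q)}$.

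One might hope to do better by giving up pairwise uniformity. Below the critical length, this is impossible unless two coordinates are very strongly dependent. Note that two random words of a pairwise uniform code agree in two given coordinates with probability $1/q^2$, whereas for two copies of one uniform coordinate this probability is $1/q$.

\begin{theorem}\label{thm:general}
For each $0<\varepsilon<1$ there is $\delta>0$, and there is an absolute constant $c>0$, such that a code $C\subseteq[q]^\ell$ satisfies
\[ \Phi(C)\le B_q+\ell p_q^3\,e^{o(q)}\]
in each of the following cases.
\begin{enumerate}
\item[(1)] $\ell\le e^{(1-\varepsilon)q}$, and for any two coordinates, two independent uniform words of $C$ agree in both with probability at most $\delta/q$.
\item[(2)] $\ell\le e^{cq}$, with no assumption on $C$.
\end{enumerate}
\end{theorem}

Our last result has no restriction on the length. The Fredman--Koml\'os argument gives $F(C)\ge2^{-q\ell p_q}$ for every inner code (see \cite{KM1988b}), which leaves room for $\Phi(C)$ to be of order $qB_q$. For linear codes, the factor $q$ can be replaced by $\ln q$.

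\begin{theorem}\label{thm:linear}
Let $q\ge3$ be a prime power, and let $C\subseteq\F_q^\ell$ be an $\F_q$-linear code of any length. Then
\[ F(C)\ge q^{-q\ell p_q/(q-1)}\quad\text{and hence}\quad\Phi(C)\le\frac{q\ln q}{q-1}\,B_q.\]
\end{theorem}

Table~\ref{tab:bounds} compares these bounds with those of \cite{LS2026}. Our results concern the reach of inner codes, and they give no new bound on $R_q$ itself.

\begin{table}[t]
\centering
\caption{Bounds for the increment of an inner code of length $\ell$.}
\label{tab:bounds}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Inner codes & Length at most & Increment\\
\midrule
\cite[Theorem 1.3]{LS2026} & simplex & $e^{(1-\varepsilon)q}$ & $\ge\ell p_q^3/(10q)$\\
\cite[Theorem 1.7]{LS2026} & pairwise uniform & $e^{q-O(\sqrt q)}$ & $\le\ell^2p_q^3e^{O(\sqrt q)}$\\
Corollary~\ref{cor:tradeoff} & pairwise uniform & $1/p_q$ & $\le\ell p_q^3e^{o(q)}$\\
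Corollary~\ref{cor:tradeoff} & pairwise uniform & $q^a/p_q$, $a<1$ & $\le e^{-(2-a)q+o(q)}$\\
Theorem~\ref{thm:general}(1) & no strongly dependent pair & $e^{(1-\varepsilon)q}$ & $\le\ell p_q^3e^{o(q)}$\\
Theorem~\ref{thm:general}(2) & all & $e^{cq}$ & $\le\ell p_q^3e^{o(q)}$\\
Theorem~\ref{thm:linear} & $\F_q$-linear & no restriction & $\le(1+o(1))B_q\ln q$\\
\bottomrule
\end{tabular}
\end{table}

The proof of Theorem~\ref{thm:poisson} uses inclusion--exclusion up to order $q/\ln q$. Bessel's inequality limits the number of dependent sets of coordinates, and we stop the expansion as soon as such a set appears. It remains to show that a coordinate which depends on many nearly independent ones still separates with conditional probability at most $e^{-q+o(q)}$. Luria's entropy method \cite{Luria2017}, in the form of \cite[Lemma 2.6]{LS2026}, gives this for a bounded number of coordinates, but its error term is no longer $o(q)$ when there are about $\ln q$ of them. We handle $o(q)$ coordinates by grouping them into boundedly many blocks and recombining the blocks of different words.

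Section~\ref{sec:prelim} contains the preliminary estimates, and Section~\ref{sec:entropy} proves the new entropy bound. Theorem~\ref{thm:poisson} and its corollaries are proved in Section~\ref{sec:poisson}, Theorem~\ref{thm:general} in Section~\ref{sec:general}, and Theorem~\ref{thm:linear} in Section~\ref{sec:linear}. Section~\ref{sec:remarks} describes the cases that remain open.

\section{Preliminaries}\label{sec:prelim}

We write $p=p_q$ and $\lambda=\ell p$, and we use $e^{-q}\le p\le e^{-q+O(\ln q)}$. It is convenient to draw the $q$ words from an arbitrary probability distribution $\mu$ on $[q]^\ell$. The definitions of $Z$, $F$ and pairwise uniformity carry over. Let $E_j$ be the event that the coordinate $j$ separates the words. For $J\subseteq[\ell]$, let $\mu_J$ be the marginal of $\mu$ on $J$, and put
\[ t_J=\Prb\Bigl(\bigcap_{j\in J}E_j\Bigr),\qquad \chi_J=q^{|J|}\sum_x\mu_J(x)^2-1,\qquad V_h=\sum_{|J|=h}\chi_J.\]
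Norms of functions are taken with respect to the uniform probability measure. If $1+g$ is the density of $\mu_J$, then $\chi_J=\|g\|_2^2$.

Relative entropy is denoted by $D(\cdot\|\cdot)$ and uses natural logarithms. We use its chain rule, its convexity, its superadditivity with respect to a product measure, and Pinsker's inequality. We also use that $D(Q\|P)\ge-\ln P(E)$ when $Q$ is supported on $E$, with equality for $Q=P(\cdot\mid E)$.

\subsection{Counting dependent sets of coordinates}

Identify $[q]$ with $\Z/q\Z$, let $\omega=e^{2\pi i/q}$, and let $\widehat\mu(v)=\E_{x\sim\mu}\,\omega^{v\cdot x}$. Let $w_I$ be the sum of $|\widehat\mu(v)|^2$ over all $v$ with support exactly $I$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\chi_J=\sum_{\emptyset\ne I\subseteq J}w_I.
\end{equation}
In particular, $\chi_J$ is nondecreasing in $J$.

\begin{lemma}\label{lem:bessel}
Let $\ell\ge2$.
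\begin{enumerate}
\item[(i)] If $\mu$ is pairwise uniform, then $V_1=V_2=0$ and $V_h\le q^h\ell^{h-1}/h!$ for every $h\ge1$.
\item[(ii)] For every $\mu$ and each fixed $h\ge3$, we have $V_h\le q^{O(1)}\ell^{h-2}(\ell+V_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In part (i), the functions $x\mapsto\omega^{bx_j}$ with $j\in[\ell]$ and $b\ne0$ are orthonormal in $L^2(\mu)$. Applying Bessel's inequality to each of the $q^{|J|}$ characters supported in $J$, we obtain
\[ \sum_{j\notin J}(\chi_{J\cup\{j\}}-\chi_J)\le q^{|J|}.\]
Summing over all $J$ of size $h-1$ gives $hV_h\le\ell V_{h-1}+\binom\ell{h-1}q^{h-1}$. By induction, $V_h\le(1+q+\cdots+q^{h-1})\ell^{h-1}/h!$, which proves (i).

For (ii), let $x,y$ be independent with law $\mu$, and let
\[ \xi_j=q\one_{\{x_j=y_j\}}-1=\sum_{b\ne0}\omega^{b(x_j-y_j)}\quad\text{and}\quad\xi=\sum_j\xi_j.\]
The expectation of any product of the $\xi_j$, with repetitions allowed, is a sum of terms $|\widehat\mu(v)|^2$. For the product over a set $I$, it equals $w_I$. Hence, for $k\ge2$,
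\[ \sum_{|I|=k}w_I\le\E\xi^k\le(q\ell)^{k-2}\E\xi^2\le(q\ell)^{k-2}(q^2\ell+2V_2).\]
Also, $(\ell-1)\sum_jw_{\{j\}}\le V_2$. Since $V_h\le\sum_{k=1}^h\ell^{h-k}\sum_{|I|=k}w_I$ by \eqref{eq:parseval}, part (ii) follows.
\end{proof}

\subsection{Arrays whose columns are permutations}\label{sec:arrays}

Let $\cA_1,\ldots,\cA_h$ be sets of size $n$, and let $\Omega=\cA_1\times\cdots\times\cA_h$. Let $U$ be the uniform distribution on the $n\times h$ arrays whose $s$th column is an ordering of $\cA_s$ for each $s$. We denote the rows by $X_1,\ldots,X_n$. Each of them is uniform on $\Omega$.

Suppose that a probability distribution $\phi(\cdot\mid x)$ on a finite set $\cY$ is given for each $x\in\Omega$. Conditionally on the array, give the rows independent \emph{labels} $Y_i\sim\phi(\cdot\mid X_i)$. Let $P$ be the law of the labelled rows $W_i=(X_i,Y_i)$, $i\in[n]$. A subscript $I\subseteq[n]$ on such a law denotes the marginal on the rows in $I$.

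Part (ii) of the next lemma is the product form of an inequality of Carlen, Lieb and Loss \cite{CLL2006}. For sets of rows, as in part (i), see Barthe, Cordero-Erausquin, Ledoux and Maurey \cite{BCLM2011}. We include the semigroup argument behind these results in the form that we need.

\begin{lemma}\label{lem:cll}
\begin{enumerate}
\item[(i)] If $I_1,\ldots,I_m\subseteq[n]$ are disjoint, then every law $Q$ of labelled arrays satisfies $\sum_kD(Q_{I_k}\|P_{I_k})\le2D(Q\|P)$.
\item[(ii)] For real functions $f_1,\ldots,f_n$ on $\Omega$, we have $\E_U\prod_i|f_i(X_i)|\le\prod_i\|f_i\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove (i) without labels. Let $f$ be the density of $Q$ with respect to $U$. By continuity, we may assume that $f>0$. Let $\tau$ range over the operations that exchange the entries of two given rows in one given column. Put $\mathcal Lf=\sum_\tau(f\circ\tau-f)$ and
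\[ \cE_\tau(f)=\tfrac12\,\E_U\bigl[(f\circ\tau-f)\bigl(\ln(f\circ\tau)-\ln f\bigr)\bigr].\]
The function $f_t=e^{t\mathcal L}f$ tends to $1$. Differentiating $\E_Uf_t\ln f_t$, we obtain
\begin{equation}\label{eq:debruijn}
\E_Uf\ln f=\int_0^\infty\sum_\tau\cE_\tau(f_t)\,dt.
\end{equation}
The density of $Q_I$ is $\Pi_If$, where $\Pi_I$ averages over the group that permutes, in each column, the entries outside the rows in $I$. The operator $\Pi_I$ commutes with $\mathcal L$. Let $T_I$ be the set of exchanges that involve a row in $I$. For $\tau\notin T_I$, we have $\cE_\tau(\Pi_If_t)=0$. The functional $\sum_{\tau\in T_I}\cE_\tau$ is convex and invariant under the group, so
\[ \sum_\tau\cE_\tau(\Pi_If_t)\le\sum_{\tau\in T_I}\cE_\tau(f_t).\]
Each $\tau$ belongs to at most two of the sets $T_{I_k}$. Applying \eqref{eq:debruijn} to $f$ and to each $\Pi_{I_k}f$ proves the unlabelled inequality.

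Under $P$, the labels are independent given the array. By convexity and superadditivity, the conditional relative entropies of $Y_{I_k}$ given $X_{I_k}$ sum to at most that of all labels given the array. Part (i) now follows from the chain rule.

For (ii), we may assume that the $f_i$ are positive. Let $Q$ have density proportional to $\prod_if_i(X_i)$. By (i) and Jensen's inequality,
\[ \ln\E_U\prod_if_i=\sum_i\E_Q\ln f_i-D(Q\|U)\le\frac12\sum_i\bigl(\E_Q\ln f_i^2-D(Q_{\{i\}}\|U_{\{i\}})\bigr)\le\sum_i\ln\|f_i\|_2.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:near}
If $|J|=h$ and $\chi_J\le q^{-2}$, then $|t_J-p^h|\le q^2\chi_J\,p^h$.
\end{lemma}

\begin{proof}
Let $1+g$ be the density of $\mu_J$. With $n=q$, we have $t_J=p^h\,\E_U\prod_i(1+g(X_i))$. On expanding the product, the linear terms vanish because $\E g=0$. Put $u=q\|g\|_2\le1$. By Lemma~\ref{lem:cll}(ii), the terms of degree at least two contribute at most $\sum_{k\ge2}\binom qk\|g\|_2^k\le e^u-1-u\le u^2$ in absolute value.
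\end{proof}

\section{An entropy bound for intersections of unbounded order}\label{sec:entropy}

The aim of this section is the following estimate. Its error factor does not grow with $h$.

\begin{theorem}\label{thm:onemore}
Fix $0<\varepsilon<1$, and let $q$ be sufficiently large. Let $\mu$ be pairwise uniform, and let $J$ be a set of $h\le2q/\ln q$ coordinates with $\chi_J\le e^{-2\varepsilon q}$. Then
\[ t_{J\cup\{j\}}\le e^{2\varepsilon q}\,p^{h+1}\qquad\text{for every }j\notin J.\]
\end{theorem}

We regard the symbol in the coordinate $j$ as a label, and we keep the notation of Section~\ref{sec:arrays}. Let $\nu$ be the law of $(X,Y)$, where $X$ is uniform on $\Omega$ and $Y\sim\phi(\cdot\mid X)$. For $\Gamma\subseteq[h]$, define
\[ \col(\Gamma)=\E\sum_{y}\nu(Y=y\mid X_\Gamma)^2.\]
This is the probability that two uniform points receive the same label, when they agree on $\Gamma$ and are otherwise independent. A partition of $[h]$ into $G$ blocks $\Gamma_1,\ldots,\Gamma_G$, some of which may be empty, is \emph{admissible} if
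\begin{equation}\label{eq:admissible}
\sum_{b=1}^G\col(\Gamma_b)\le\frac4G.
\end{equation}

\subsection{Hybrid rows}

Take $G$ labelled rows, called \emph{parents}. Their \emph{hybrid} is the point $X^*\in\Omega$ that agrees with the $b$th parent on $\Gamma_b$ for each $b$, together with a new label $Y^*\sim\phi(\cdot\mid X^*)$. We say that the hybrid \emph{inherits} its label if $Y^*$ is the label of one of the parents. We first show that this is unlikely for independent parents whose law is not too far from $\nu$.

\begin{lemma}\label{lem:inherit}
For all $H,\eta>0$ there is $G_0$ with the following property. Suppose that $G\ge G_0$, that the partition is admissible, and that the parents are independent with a common law $\rho$ satisfying $D(\rho\|\nu)\le H$. Then the hybrid inherits its label with probability at most $\eta$.
\end{lemma}

\begin{proof}
Let $f=d\rho/d\nu$. Let $f_b$ be the density of $X_{\Gamma_b}$ under $\rho$ with respect to the uniform measure, and let $H_b=\E f_b\ln f_b$. By superadditivity, $\sum_bH_b\le H$. The point $X^*$ has density $f^*=\prod_bf_b$, whose relative entropy is therefore at most $H$.

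Let $T,T'\ge2$. Call $X^*$ \emph{good} if $f^*(X^*)\le T$ and $f_b(X^*_{\Gamma_b})\ge1/T$ for all $b$. Since $u\ln u\ge-1$, a law with relative entropy at most $H$ gives mass at most $(H+1)/\ln T$ to the set where its density exceeds $T$. Since $u\ln u-u+1$ is nonnegative, and is at least $1/7$ for $u\le1/2$, the set $\{f_b<1/T\}$ has uniform measure at most $7H_b$. Its probability under $f_b$ is thus at most $7H_b/T$. Consequently,
\[ \Prb(X^*\text{ is not good})\le\frac{H+1}{\ln T}+\frac{7H}T\quad\text{and}\quad\theta:=\rho(f>T')\le\frac{H+1}{\ln T'}.\]

Fix $b$. Let $\nu(y\mid z)$ and $\rho(y\mid z)$ be the conditional laws of the label given $X_{\Gamma_b}=z$. Given $X^*$, the label of the $b$th parent has law $\rho(\cdot\mid X^*_{\Gamma_b})$ and is independent of $Y^*$. We bound $f^*$ by $T$ and average over the coordinates outside $\Gamma_b$. This shows that the probability that $X^*$ is good and $Y^*$ equals the label of the $b$th parent is at most
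\begin{equation}\label{eq:parent}
T\,\E_z\Bigl[\one_{\{f_b(z)\ge1/T\}}\sum_y\nu(y\mid z)\rho(y\mid z)\Bigr],
\end{equation}
where $z$ is uniform. Split $\rho(y\mid z)$ according to whether the parent satisfies $f\le T'$ or $f>T'$. The first part is at most $T'\nu(y\mid z)/f_b(z)$, so it contributes at most $T^2T'\col(\Gamma_b)$ to \eqref{eq:parent}. Let $\beta(z)\le1$ be the total mass of the second part. Then $\E_zf_b\beta=\theta$, and hence $\E_z[\one_{\{f_b\ge1/T\}}\beta^2]\le T\theta$. Since $\max_y\nu(y\mid z)^2\le\sum_y\nu(y\mid z)^2$, the Cauchy--Schwarz inequality bounds the contribution of the second part by $T\sqrt{T\theta\col(\Gamma_b)}$.

By \eqref{eq:admissible}, we have $\sum_b\sqrt{\col(\Gamma_b)}\le2$. Summing over $b$, we find that the probability of inheritance is at most
\[ \frac{H+1}{\ln T}+\frac{7H}T+2T^{3/2}\sqrt{\frac{H+1}{\ln T'}}+\frac{4T^2T'}G.\]
It suffices to choose $T$, then $T'$, and then $G_0$ sufficiently large.
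\end{proof}

\begin{lemma}\label{lem:rainbow}
For every $0<\varepsilon<1$ there are $G$, $n_0$ and $\delta_0>0$ with the following property. Suppose that $n\ge n_0$, that $h\le\delta_0n$, and that $[h]$ has an admissible partition into $G$ blocks. Then every set $\cY_0\subseteq\cY$ of size $n$ satisfies
\[ P\bigl(\{Y_1,\ldots,Y_n\}=\cY_0\bigr)\le e^{-(1-\varepsilon)n}.\]
\end{lemma}

\begin{proof}
Since $-\int_0^1\ln t\,dt=1$, we can choose $\eta>0$ such that
\begin{equation}\label{eq:eta}
-\int_0^1\ln\min\{1,t+3\eta\}\,dt>1-\varepsilon.
\end{equation}
Choose $G\ge\sqrt5/\eta$ large enough for Lemma~\ref{lem:inherit} with $H=10/\eta$. Put $M=G^4$ and $\delta_0=1/(2M)$.

Write the probability in the lemma as $e^{-\kappa}$. We may assume that $\kappa\le n$. Let $Q$ be the law $P$ conditioned on $\{Y_1,\ldots,Y_n\}=\cY_0$. Then $D(Q\|P)=\kappa$, and the rows are exchangeable under $Q$. Let $\iota$ be the probability, under $Q$, that the hybrid of $G$ distinct rows inherits its label.

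\begin{claim}\label{claim:iota}
For sufficiently large $n$, we have $\iota\le3\eta$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:iota}]
We make the parents almost independent by conditioning on a bounded number of other rows, as in the correlation rounding of Raghavendra and Tan \cite{RT2012}. Let $D_r=D(Q_{[r]}\|\nu^{\otimes r})$ for $r\le2M$. Applying Lemma~\ref{lem:cll}(i) to $\lfloor n/r\rfloor$ disjoint sets of $r$ rows gives $D(Q_{[r]}\|P_{[r]})\le4r$. The density of $P_{[r]}$ with respect to $\nu^{\otimes r}$ is at most $\prod_{i<r}(1-i/n)^{-h}\le e^{hr^2/n}\le e^r$. Hence, $D_r\le5r$.

The difference $d_r=D_{r+1}-D_r$ is the expected relative entropy, with respect to $\nu$, of the law of $W_{r+1}$ given $W_1,\ldots,W_r$. It is nonnegative, and it is nondecreasing in $r$ by exchangeability and convexity. Thus, $Md_M\le D_{2M}\le10M$. It follows that some $r\in\{0,G,\ldots,M-G\}$ satisfies $d_r\le10$ and $d_{r+G}-d_r\le10G/M$.

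Condition on $W_1,\ldots,W_r$. Let $\rho$ be the conditional law of the next row, and let $\sigma$ be that of the next $G$ rows. Then
\[ \E D(\sigma\|\rho^{\otimes G})=D_{r+G}-D_r-Gd_r\le G(d_{r+G}-d_r)\le10/G^2.\]
By Pinsker's inequality, $\E\,d_{\mathrm{TV}}(\sigma,\rho^{\otimes G})\le\sqrt5/G\le\eta$. By Markov's inequality, $D(\rho\|\nu)\le10/\eta$ with probability at least $1-\eta$. Lemma~\ref{lem:inherit} now gives $\iota\le3\eta$.
\end{proof}

\begin{claim}\label{claim:kappa}
We have $\kappa\ge-\sum_{m=1}^n\ln\min\{1,\,m/n+\iota+G^2/m\}$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:kappa}]
Let $\cS$ record, for each block, the unordered collection of the restrictions of the $n$ rows to that block. Under $P$ and given $\cS$, these collections are ordered independently and uniformly. Now reveal $\cS$ and the first $n-m$ labelled rows. Under $P$, the next row is distributed as the hybrid of $G$ parents chosen independently and uniformly from the last $m$ rows. Under $Q$, its label must be one of the $m$ unused elements of $\cY_0$.

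Let $\pi_m$ be the probability, for an array with law $Q$, that the label of such a hybrid equals the label of one of the last $m$ rows. The chain rule and Jensen's inequality give $\kappa\ge-\sum_m\ln\pi_m$.

The chosen parents are distinct except with probability at most $G^2/m$. Fix distinct parents. The label is inherited with probability $\iota$. For the $n-G$ other rows $i$, the events $\{Y^*=Y_i\}$ are disjoint, and they are equally likely by exchangeability. Those among the last $m$ rows therefore have total probability at most $(m-G)/(n-G)\le m/n$. Thus, $\pi_m\le m/n+\iota+G^2/m$.
\end{proof}

By the two claims, $\kappa/n$ is at least $-\frac1n\sum_m\ln\min\{1,m/n+3\eta+G^2/m\}$. As $n\to\infty$, this tends to the left-hand side of \eqref{eq:eta}. Hence, $\kappa\ge(1-\varepsilon)n$ for sufficiently large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:onemore}}

\begin{proof}
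Let $G$ be given by Lemma~\ref{lem:rainbow}. Let $1+g$ be the density of $\mu_J$, so that $\|g\|_2\le e^{-\varepsilon q}$. Let $\phi_y(x)=\phi(y\mid x)$ be the conditional probability of the symbol $y$ in the coordinate $j$, given the symbols $x$ in $J$. Where $\mu_J(x)=0$, choose $\phi(\cdot\mid x)$ arbitrarily.

We first construct the partition. Put $f_y=(1+g)\phi_y$. By pairwise uniformity, $f_y$ has mean $1/q$, and its Fourier coefficients supported on one coordinate vanish. Moreover, $\sum_y\|f_y\|_2^2\le\|1+g\|_2^2=1+\chi_J$. Assign the coordinates in $J$ independently and uniformly to $G$ blocks. For a set of $k$ coordinates, the expected number of blocks containing it is $G^{1-k}$. By Parseval's identity, some partition therefore satisfies
\[ \sum_b\sum_y\bigl\|\E[f_y\mid X_{\Gamma_b}]\bigr\|_2^2\le\frac Gq+\frac{1+\chi_J}G.\]
Since $\phi_y=f_y-g\phi_y$ and $\sum_y\|g\phi_y\|_2^2\le\chi_J$, the triangle inequality gives
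\[ \Bigl(\sum_b\col(\Gamma_b)\Bigr)^{1/2}\le\Bigl(\frac Gq+\frac{1+\chi_J}G\Bigr)^{1/2}+(G\chi_J)^{1/2}\le\Bigl(\frac2G\Bigr)^{1/2}\]
for large $q$.

Let $k_0=\lceil2/\varepsilon\rceil$, and suppose that $k\le k_0$ symbols are deleted from each of the $h$ alphabets. This multiplies each $\col(\Gamma_b)$ by at most $(q/(q-k))^{2h}=1+o(1)$. Hence, the partition is admissible for the smaller alphabets, and Lemma~\ref{lem:rainbow} applies to them with $n=q-k$.

Let $\cE$ be the event that all $q$ labels are distinct. Then
\[ \frac{t_{J\cup\{j\}}}{p^h}=\E_P\Bigl[\one_\cE\prod_{i=1}^q\bigl(1+g(X_i)\bigr)\Bigr]\le\sum_{I\subseteq[q]}\E_P\Bigl[\one_\cE\prod_{i\in I}|g(X_i)|\Bigr].\]
By Lemma~\ref{lem:cll}(ii), we have $\E_P\prod_{i\in I}|g(X_i)|\le e^{-\varepsilon q|I|}$. The sets with $|I|>k_0$ thus contribute at most $\sum_{k>k_0}(qe^{-\varepsilon q})^k\le e^{-q}$.

For $|I|=k\le k_0$, condition on the labelled rows in $I$, whose labels we may assume to be distinct. The other rows form a uniform labelled array on the remaining symbols, and $\cE$ prescribes the set of their $q-k$ labels. By Lemma~\ref{lem:rainbow}, the conditional probability of $\cE$ is at most $e^{-(1-\varepsilon)(q-k_0)}$. Therefore, for large $q$,
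\[ \frac{t_{J\cup\{j\}}}{p^h}\le2e^{-(1-\varepsilon)(q-k_0)}+e^{-q}\le e^{-(1-2\varepsilon)q}\le e^{2\varepsilon q}p.\qedhere\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:poisson} and Corollaries~\ref{cor:tradeoff} and~\ref{cor:hash}}\label{sec:poisson}

We expand the generating function of $Z$ one coordinate at a time, and we stop when the current set becomes dependent or too large. Lemma~\ref{lem:near} and Theorem~\ref{thm:onemore} then cover every intersection that occurs.

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Fix $0<\varepsilon<1$, let $q$ be large, and put $K=\lceil q/\ln q\rceil$. Define
\[ \cT=\{J\subseteq[\ell]:|J|<K,\ \chi_J\le e^{-2\varepsilon q}\}\quad\text{and}\quad\partial\cT=\{J\notin\cT:J\setminus\{\max J\}\in\cT\}.\]
The family $\cT$ is closed under taking subsets and contains all sets of size at most two.

Let $S\subseteq[\ell]$, and let $z$ be a complex number with $|z|=1$. For $J\subseteq S$, put $r_J=z^{|\{j\in S:\,j>\max J\}|}$, where $\max\emptyset=0$. Summing a geometric series, we have
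\[ r_J=1+(z-1)\sum_{j\in S,\ j>\max J}r_{J\cup\{j\}}.\]
Starting from $r_\emptyset=z^{|S|}$ and applying this identity whenever $J\in\cT$, we obtain
\[ z^{|S|}=\sum_{J\in\cT,\ J\subseteq S}(z-1)^{|J|}+\sum_{J\in\partial\cT,\ J\subseteq S}(z-1)^{|J|}r_J.\]
We take expectations twice, with the same family $\cT$. First, $S$ is the set of separating coordinates. Second, $S$ contains each coordinate independently with probability $p$. Subtracting the results gives
\begin{equation}\label{eq:stopped}
\bigl|\E z^Z-(1-p+pz)^\ell\bigr|\le\sum_{J\in\cT}2^{|J|}\bigl|t_J-p^{|J|}\bigr|+\sum_{J\in\partial\cT}2^{|J|}\bigl(t_J+p^{|J|}\bigr).
\end{equation}

Lemma~\ref{lem:near} applies to the first sum. For $J\in\partial\cT$, Theorem~\ref{thm:onemore} gives $t_J\le e^{2\varepsilon q}p^{|J|}$, and either $|J|=K$ or $e^{2\varepsilon q}\chi_J>1$. By Lemma~\ref{lem:bessel}(i), the right-hand side of \eqref{eq:stopped} is therefore at most
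\[ 2e^{4\varepsilon q}\Bigl(\sum_{h=3}^K(2p)^hV_h+\frac{(2\lambda)^K}{K!}\Bigr)\le2e^{4\varepsilon q}\Bigl(p\sum_{h=3}^K\lambda^{h-1}\frac{(2q)^h}{h!}+q^{-K}\lambda^K\frac{(2q)^K}{K!}\Bigr).\]
We have $\sum_{h\le K}(2q)^h/h!\le(2eq/K)^K=e^{o(q)}$ and $e^q\le q^K\le qe^q$. Moreover, $\lambda^k\le\min\{1,\lambda\}^2q^{aK}$ for $2\le k\le K$. Thus, for large $q$, both \eqref{eq:stopped} and $\lambda^K/K!$ are at most
\[ \zeta=\min\{1,\lambda\}^2e^{-(1-a-5\varepsilon)q}.\]

Extracting coefficients on the unit circle, we see that $Z$ and $\Bin(\ell,p)$ assign to each integer probabilities that differ by at most $\zeta$. The binomial distribution gives mass at most $\lambda^K/K!\le\zeta$ to the integers $k\ge K$. Hence, the total variation distance is at most $(K+1)\zeta$. Since $\varepsilon$ is arbitrary, this proves the first assertion. The second follows because $(1-p)^\ell=(1+o(1))e^{-\lambda}=e^{-o(q)}$, and because $\Bin(\ell,p)$ is within $\ell p^2=o(1)$ of the Poisson distribution with mean $\lambda$.
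\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
Let $C$ be pairwise uniform with $\lambda\le q^a$. Since $(1-p)^\ell=e^{-o(q)}$, Theorem~\ref{thm:poisson} gives
\[ F(C)\ge(1-p)^\ell\bigl(1-\min\{1,\lambda\}^2e^{-(1-a)q+o(q)}\bigr).\]
Taking logarithms, we obtain $\Phi(C)-B_q\le\ell^{-1}\min\{1,\lambda\}^2e^{-(1-a)q+o(q)}$. For $a=0$, this is $\ell p^3e^{o(q)}$. In general, it is at most $e^{-(2-a)q+o(q)}$, since $\min\{1,\lambda\}^2\le\ell p$.

For the lower bound, the codes of Xing and Yuan suffice when $4\le L\le q+1$. For larger $L$, fix $0<\varepsilon<1$ and a prime-power divisor $s\ge3$ of $q$. Consecutive lengths of simplex inner codes differ by a factor at most $q+1$. Applying \eqref{eq:simplex} to the longest one of length at most $\min\{L,e^{(1-\varepsilon)q}\}$, and using $L\le e^q$, we obtain $\Delta_q(L)\ge Lp^3e^{-\varepsilon q}/(10q(q+1))$. Since $\varepsilon$ is arbitrary, the result follows.
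\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hash}]
In a perfect $q$-hash code, only samples with a repeated word fail to be separated, so $F(C)\le\binom q2/|C|$. Pairwise uniformity gives $|C|\ge q^2$, so $1-\lambda\le F(C)<1/2$ and $\lambda>1/2$. It also gives $|C|\ge\ell(q-1)$, by the orthonormality used in Lemma~\ref{lem:bessel}. Hence, $F(C)\le q/(2\ell)\le qp$. If $\lambda\le q^a$ for a fixed $a<1$, this contradicts Theorem~\ref{thm:poisson} for large $q$.
\end{proof}

\begin{remark}\label{rem:range}
Let $q$ be a prime power and $\ell=\lceil2q/p\rceil$. Choose $\ell$ pairwise nonproportional nonzero linear forms on $\F_q^d$, with $d$ as small as possible. They define a pairwise uniform code with $|C|\le q^2\ell$. Since two sampled words may coincide, $F(C)\ge1/|C|\ge e^{-q-O(\ln q)}$, whereas $e^{-\lambda}\le e^{-2q}$.
\end{remark}

\section{Proof of Theorem~\ref{thm:general}}\label{sec:general}

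Dependence between two coordinates increases the second term of inclusion--exclusion. We show that this loss outweighs any resulting gain in the higher terms. We abbreviate $t_{\{i,j\}}$ to $t_{ij}$, and similarly for $t_j$ and $\chi_{ij}$.

\subsection{Intersections of fixed order}

The following version of Luria's bound \cite{Luria2017} needs no regularity assumption.

\begin{lemma}\label{lem:luria}
Let $|J|=h$, and suppose that $1+\chi_{ij}\le\gamma^2q$ for all distinct $i,j\in J$, where $\gamma>0$. Then
\[ t_J\le p^h\exp\Bigl(q\int_0^1\ln\bigl(1+h^2\gamma\,t^{1-h}\bigr)\,dt\Bigr).\]
For fixed $h$, the integral tends to zero with $\gamma$.
\end{lemma}

\begin{proof}
Assume that $t_J>0$, and condition the $q$ words on $\bigcap_{j\in J}E_j$. Let $x\sim\mu$ be a further independent word. For $j\in J$, the symbol $x_j$ occurs in the coordinate $j$ of exactly one of the $q$ words. Let $\pi_m$ be the probability that all the words found in this way are among the last $m$. The chain rule and Jensen's inequality give $t_J\le\prod_{m=1}^q\pi_m$.

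Given the unordered set of the $q$ words, the coordinates $i$ and $j$ lead to the same word exactly when $x_j=\sigma(x_i)$ for a certain permutation $\sigma$. By the Cauchy--Schwarz inequality, this has probability at most $\sqrt{(1+\chi_{ij})/q}\le\gamma$. The order of the words is uniform, so $\pi_m\le(m/q)^h+h^2\gamma m/q$. Since $\prod_m(m/q)=p$ and the integrand is nonincreasing, the bound follows. The last assertion follows by dominated convergence.
\end{proof}

\subsection{The cost of a dependent pair}

For matrices, $\|\cdot\|$ denotes the Frobenius norm, and $D(A'\|A)=\sum_{x,y}A'_{xy}\ln(A'_{xy}/A_{xy})$. Let $A_0$ be the $q\times q$ matrix with all entries $1/q$. We use two known bounds for a doubly stochastic $q\times q$ matrix $A$:
\begin{align}
\per A&\ge\prod_{x,y}(1-A_{xy})^{1-A_{xy}},\label{eq:bethe}\\
\per A&\ge\frac{(q-1)!}{(q-1)^{q-1}}\prod_x(1-A_{xy})^{1-A_{xy}}\qquad\text{for each column }y.\label{eq:column}
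\end{align}
Gurvits \cite{Gurvits2011} derived \eqref{eq:bethe} from an inequality of Schrijver \cite{Schrijver1998}. The bound \eqref{eq:column} comes from the uniqueness part of Gurvits's proof of the van der Waerden conjecture \cite{Gurvits2008,LaurentSchrijver2010}. The function $(1-t)\ln(1-t)$ has second derivative at least one. Expanding it at $0$ in \eqref{eq:bethe}, and at $1/q$ in \eqref{eq:column} for the column farthest from uniform, we obtain
\begin{equation}\label{eq:stability}
\per A\ge\exp\Bigl(-q+\frac{\|A\|^2}2\Bigr)\quad\text{and}\quad\per A\ge p\exp\Bigl(\frac{\|A-A_0\|^2}{2q}\Bigr).
\end{equation}

Put $u_j=1-t_j/p$. Since $t_j=p\prod_x(q\mu_{\{j\}}(x))$, the inequality of arithmetic and geometric means gives $u_j\ge0$.

\begin{lemma}\label{lem:pair}
Let $q$ be sufficiently large, and let $i\ne j$ satisfy $u_i+u_j\le q^{-30}$. Then
\begin{enumerate}
\item[(i)] $t_{ij}\ge p^2\bigl(1+\chi_{ij}/(16q)-9q(u_i+u_j)\bigr)$;
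\item[(ii)] $1+\chi_{ij}\le2\ln(t_{ij}/p^2)+O(\ln q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A=q\mu_{\{i,j\}}$, with row sums $r_x$ and column sums $c_y$. Then $t_{ij}=p\per A$ and $\|A-A_0\|^2=\|A\|^2-1=\chi_{ij}$. By Pinsker's inequality,
\begin{equation}\label{eq:margins}
\Bigl(\sum_x|r_x-1|\Bigr)^2\le-2q\ln\prod_xr_x\le4qu_i,
\end{equation}
and likewise for the columns. Thus, $\theta=\sum_x|r_x-1|+\sum_y|c_y-1|$ is at most $q^{-14}$.

We first compare $A$ with a doubly stochastic matrix, a device also used for Dittert's conjecture \cite{CW2012}. If $k+m>q$, every $k\times m$ submatrix of $A$ has sum at least $k+m-q-\theta\ge(1-\theta)(k+m-q)$. By the max-flow min-cut theorem, there is a doubly stochastic matrix $A_1$ with $A\ge(1-\theta)A_1$ entrywise. It satisfies $\|A-A_1\|\le2q\theta$ and $D(A_1\|A)\le2q\theta$. Since $\per A\ge(1-\theta)^q\per A_1$, the first bound in \eqref{eq:stability} proves (ii).

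Next, we show that every doubly stochastic matrix $A'$ satisfies
\begin{equation}\label{eq:scaling}
\ln\frac{\per A}p\ge\frac{\|A'-A_0\|^2}{4q}-D(A'\|A).
\end{equation}
By continuity, we may assume that $A$ is positive. By Sinkhorn's theorem, $A=\Lambda_1A''\Lambda_2$ with $A''$ doubly stochastic and $\Lambda_1,\Lambda_2$ positive diagonal matrices. Then
\[ \ln\per A-\ln\per A''=\ln\det(\Lambda_1\Lambda_2)=D(A'\|A'')-D(A'\|A).\]
Pinsker's inequality in each row gives $D(A'\|A'')\ge\|A'-A''\|^2/2$. Together with the second bound in \eqref{eq:stability} for $A''$ and the triangle inequality, this proves \eqref{eq:scaling}.

If $\chi_{ij}>q^{-4}$, take $A'=A_1$. The right-hand side of \eqref{eq:scaling} is then at least $\chi_{ij}/(8q)-2q\theta\ge\chi_{ij}/(16q)$. If $\chi_{ij}\le q^{-4}$, all entries of $A$ are at least $1/(2q)$, and the matrix
\[ A'_{xy}=A_{xy}-\frac{r_x-1}q-\frac{c_y-1}q\]
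is doubly stochastic. By \eqref{eq:margins}, the number $v=\|A-A'\|^2$ is at most $4(u_i+u_j)$. By orthogonality, $\|A'-A_0\|^2=\chi_{ij}-v$. Moreover, $D(A'\|A)\le\sum_{x,y}(A'_{xy}-A_{xy})^2/A_{xy}\le2qv$. Hence, the right-hand side of \eqref{eq:scaling} is at least $\chi_{ij}/(4q)-9q(u_i+u_j)$. In both cases, (i) follows from $e^t\ge1+t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
In both cases, $\lambda$ will be exponentially small. It therefore suffices to prove that
\begin{equation}\label{eq:goal}
F\ge(1-p)^\ell-\ell^2p^3e^{o(q)},
\end{equation}
and we do so for distributions $\mu$. The case $\ell=1$ follows from $u_1\ge0$, so let $\ell\ge2$.

Let $N_j$ be the event that no coordinate other than $j$ separates. Then $\Prb(N_j)\ge1-\lambda$ and $F=\Prb(N_j)-\Prb(N_j\cap E_j)$. Hence, replacing the coordinate $j$ by an independent uniform symbol decreases $F$ unless
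\begin{equation}\label{eq:private}
\Prb(N_j\cap E_j)\ge p(1-\lambda).
\end{equation}

For part (1), fix an odd integer $K$ with $(K-1)\varepsilon>1$. The hypothesis says that $1+\chi_{ij}\le\delta q$ for all $i\ne j$. By Lemma~\ref{lem:luria}, we can choose $0<\delta<1$ so that this implies $t_J\le e^{\varepsilon q/2}p^{|J|}$ whenever $3\le|J|\le K$. The replacement above does not increase any $\chi_{ij}$. We may therefore assume that $u_j\le\lambda$ for every $j$.

Put $\Theta_h=\sum_{|J|=h}(t_J-p^h)$. By Lemma~\ref{lem:pair}(i),
\begin{equation}\label{eq:loworder}
-\Theta_1+\Theta_2\ge p(1-9q\lambda)\sum_ju_j+\frac{p^2V_2}{16q}\ge\frac{p^2V_2}{16q}.
\end{equation}
Now let $3\le h\le K$. At most $V_2\ell^{h-2}$ sets of size $h$ contain a pair with $\chi_{ij}>1$. For every other set $J$ of size $h$, Lemma~\ref{lem:luria} gives $t_J\le e^{o(q)}p^h$. It follows that $|t_J-p^h|\le e^{o(q)}\chi_Jp^h$, directly if $\chi_J>q^{-2}$ and by Lemma~\ref{lem:near} otherwise. Using Lemma~\ref{lem:bessel}(ii) and $\lambda\le e^{-\varepsilon q+o(q)}$, we obtain
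\begin{equation}\label{eq:highorder}
\sum_{h=3}^K|\Theta_h|\le K\lambda p^2\bigl(e^{o(q)}(\ell+V_2)+e^{\varepsilon q/2}V_2\bigr)\le\ell^2p^3e^{o(q)}+e^{-\varepsilon q/3}p^2V_2.
\end{equation}
The Bonferroni inequalities, for $\mu$ and for independent coordinates, give
\[ F\ge(1-p)^\ell-\lambda^{K+1}+\sum_{h=1}^K(-1)^h\Theta_h.\]
By the choice of $K$, we have $\lambda^{K+1}\le\lambda^2p=\ell^2p^3$ for large $q$. The gain in \eqref{eq:loworder} absorbs the last term of \eqref{eq:highorder}, and \eqref{eq:goal} follows.

For part (2), take the value of $\delta$ for $\varepsilon=1/2$, and put $c=\delta/3$. By compactness, we may assume that $\mu$ minimizes $F$ among all distributions on $[q]^\ell$. Then \eqref{eq:private} holds for every $j$. Consequently, $u_j\le\lambda$ and
\[ t_{ij}\le t_j-\Prb(N_j\cap E_j)\le\lambda p=\ell p^2\qquad(i\ne j).\]
By Lemma~\ref{lem:pair}(ii), we have $1+\chi_{ij}\le2cq+O(\ln q)\le\delta q$ for large $q$. Thus, the minimizer satisfies the hypothesis of part (1).
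\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{sec:linear}

We use a theorem of Alon and F\"uredi \cite{AF1993}. If a polynomial of degree at most $d$ does not vanish everywhere on $\F_q^k$, then it is nonzero at no fewer than $\min\prod_iy_i$ points, where the minimum is over integers $1\le y_i\le q$ with $\sum_{i=1}^k(q-y_i)\le d$. By the concavity of the logarithm, $y/q\ge q^{-(q-y)/(q-1)}$ for $1\le y\le q$. Hence, the polynomial is nonzero on a fraction at least $q^{-d/(q-1)}$ of the space.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Reveal the first $q-1$ words. Let $S$ be the set of coordinates in which they are distinct, and for $j\in S$ let $m_j$ be the missing symbol. Each coordinate of a random codeword is uniform or identically zero, so $\E|S|\le q\ell p$.

A last word $x\in C$ completes a nonseparated tuple exactly when $\prod_{j\in S}(x_j-m_j)\ne0$. This is a polynomial of degree at most $|S|$ on the vector space $C$, and it is nonzero at the first revealed word. By the bound above and Jensen's inequality,
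\[ F(C)\ge\E\,q^{-|S|/(q-1)}\ge q^{-q\ell p/(q-1)}.\]
The bound for $\Phi(C)$ follows from $B_q\ge p/((q-1)\ln2)$.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

Li and Shi \cite[Problem 8.1]{LS2026} ask whether $\liminf_{q\to\infty}q^{-1}\ln(R_q-B_q)>-2$. We do not settle this, but our results restrict the inner codes that could prove it. By Corollary~\ref{cor:tradeoff}, a pairwise uniform code with increment at least $e^{-(2-a)q}$, where $0<a<1$, must have length at least $q^{a-o(1)}/p_q$. By Theorem~\ref{thm:general}, a code of length at most $e^{(1-\varepsilon)q}$ with such an increment must be exponentially long and must have two strongly dependent coordinates.

We do not know whether the last exception is real. An affirmative answer to the following question would remove it.

\begin{problem}
Does every inner code of length $\ell\le1/p_q$ have increment at most $\ell p_q^3e^{o(q)}$?
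\end{problem}

For long codes, the Poisson formula for $F(C)$ fails by Remark~\ref{rem:range}, but that example only makes $F(C)$ larger. A one-sided form of the formula may still hold.

\begin{problem}
Is $F(C)\ge\exp\bigl(-(1+o(1))\ell p_q\bigr)$ as $q\to\infty$, uniformly over all inner codes of all lengths?
\end{problem}

Theorem~\ref{thm:linear} gives this for $\F_q$-linear codes up to a factor $\ln q$ in the exponent. Applied to a perfect $q$-hash code, for which $F(C)\le\binom q2/|C|$, the general statement would imply $R_q\le(1+o(1))p_q/\ln2$. This would improve the Fredman--Koml\'os upper bound by a factor of order $q$.

\end{document}
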